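\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\calF{\mathcal{F}}
\def\calX{\mathcal{X}}
\def\bq{\mathbf{q}}
\def\dd{\,\mathrm{d}}
\def\one{\mathbf{1}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\step#1{\medskip\noindent\underline{\bf Step #1}.\ }


\begin{document}

\title{On the multivariate location families whose $f$-divergences are functions of the Mahalanobis distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nielsen and Okamura proved that, under smoothness and integrability conditions, the $f$-divergences within a location family generated by a spherical decreasing density are strictly increasing functions of the Mahalanobis distance.
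We first remove these regularity conditions.
Second, we prove a converse in every dimension $d\geq 2$: if the $f$-divergences depend only on the Mahalanobis distance, then the standard density is spherical.
This holds for every density which integrates $\exp(\|x\|^\beta)$ for some $\beta>1$, for every log-concave density, for every centrally symmetric density with a finite mean, and for densities with regular heavy tails, such as finite mixtures of Student or Cauchy densities.
Third, we show that the converse is false in general and that the condition $\beta>1$ is sharp.
We construct a positive density which integrates $\exp(\|x\|)$ and has no center of symmetry, although all its finite $f$-divergences are strictly increasing functions of the Mahalanobis distance.
\end{abstract}

\noindent Keywords: $f$-divergence; location family; Mahalanobis distance; spherical distribution; phase retrieval; covariogram.

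\section{Introduction}

Call \emph{generator} a convex function $f:(0,\infty)\to\bbR$ which vanishes at $1$ and is not affine on any neighborhood of $1$.
The $f$-divergence~\cite{Csiszar,AliSilvey} between two probability densities on $\bbR^d$ is
$$
I_f(p:q):=\int p(x)\,f\left(\frac{q(x)}{p(x)}\right)\dd x\in[0,\infty],
$$
with the conventions $f(0)=f(0+)$, $0f(0/0)=0$ and $0f(b/0)=b\lim_{u\to\infty}f(u)/u$.
A \emph{standard density} $p$ and a positive-definite matrix $\Sigma$ determine a location family and a squared Mahalanobis distance:
$$
p_{\mu,\Sigma}(x):=\frac{p(\Sigma^{-1/2}(x-\mu))}{\sqrt{\det\Sigma}},\qquad
\Delta^2_\Sigma(\mu_1,\mu_2):=(\mu_2-\mu_1)^\top\Sigma^{-1}(\mu_2-\mu_1).
$$
We study two properties that $p$ may have:
\begin{enumerate}
\item[P0.] For every generator $f$ there is a function $h_f:[0,\infty)\to[0,\infty]$ such that
$$
I_f(p_{\mu_1,\Sigma}:p_{\mu_2,\Sigma})=h_f\left(\Delta^2_\Sigma(\mu_1,\mu_2)\right),\qquad \mu_1,\mu_2\in\bbR^d.
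$$
\item[P1.] Property P0 holds, and every $h_f$ is nondecreasing, and strictly increasing where it is finite.
\end{enumerate}
A function is \emph{radial} if it agrees almost everywhere (a.e.) with a function of $\|x\|$, and \emph{spherical} if it is a translate of a radial function.

Property P1 goes back to Ali and Silvey~\cite{AliSilvey}, who treated the normal density.
Nielsen and Okamura~\cite[Theorem~1]{NO22} obtained a strictly increasing and differentiable $h_f$ when $p(x)=\widetilde p(\|x\|^2)$ with $\widetilde p$ positive, $C^1$ and $\widetilde p\,'<0$, when $f$ is $C^2$ with $f''>0$, and when two integrability conditions link $f$ to $p$.
More recently~\cite{NO26}, they used group invariance to identify the quantities on which the $f$-divergences can depend in the location-scale family of a positive radial density.
These works take spherical symmetry as a hypothesis.
We ask whether it is also necessary, that is, whether any other location family has the property of Ali and Silvey.

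Our results are the following:
\begin{itemize}
\item Every positive, radial, nonincreasing density satisfies P1, and $h_f$ has an explicit integral formula. If $d\geq2$ and $p$ is bounded, then $h_f$ is $C^1$ inside its interval of finiteness, even when $p$ is discontinuous and $f$ is not differentiable (Theorem~\ref{thm:direct}).
\item For $d\geq2$, property P0 is \emph{equivalent} to spherical symmetry in five classes of densities, which range from compact supports to Cauchy tails (Theorem~\ref{thm:converse}). One class is defined by the sole condition that $\int e^{c\|x\|^\beta}p(x)\dd x<\infty$ for some $c>0$ and $\beta>1$.
\item The equivalence fails at $\beta=1$. In every dimension $d\geq 2$ there is a bounded positive density with an exponential moment which satisfies P1 and has no center of symmetry (Theorem~\ref{thm:example}).
\end{itemize}
Theorems~\ref{thm:converse} and~\ref{thm:example} are the main contributions.
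The monotonicity in Theorem~\ref{thm:direct} comes from the classical level-set argument of Anderson~\cite{Anderson}.

The closest earlier converses known to us concern uniform densities.
When $p$ is uniform on a set $E$, its $f$-divergences are determined by the covariogram $t\mapsto|E\cap(E+t)|$, where $|\cdot|$ is the Lebesgue measure.
Lawton~\cite{Lawton} showed that, for $d\geq 2$, a real compactly supported function with radial Fourier modulus is spherical, and this settles the case of a bounded set $E$.
Meyer, Reisner and Schmuckenschl\"ager~\cite{MRS} gave a related characterization of ellipsoids among symmetric convex bodies.
Our proof of Theorem~\ref{thm:converse} builds on the factorization methods of phase retrieval~\cite{Akutowicz,Lawton}.
It dispenses with compact support by using the complex powers of $p$ jointly.
The log-concave case relies instead on the uniqueness theorem for moment measures of Cordero-Erausquin and Klartag~\cite{CEK}.

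Section~\ref{sec:prelim} expresses the divergences through level sets and through Fourier transforms.
Sections~\ref{sec:direct}, \ref{sec:converse} and~\ref{sec:example} contain the three theorems in turn.

\section{The $f$-divergences between translates of a density}\label{sec:prelim}

Write $p_t(x):=p(x-t)$. An affine change of variable gives
$$
I_f(p_{\mu_1,\Sigma}:p_{\mu_2,\Sigma})=I_f(p:p_t),\qquad t=\Sigma^{-1/2}(\mu_2-\mu_1),\qquad \|t\|^2=\Delta_\Sigma^2(\mu_1,\mu_2).
$$
Hence P0 and P1 do not depend on $\Sigma$, and P0 says that $I_f(p:p_t)$ depends only on $\|t\|$.
The Fourier transform is $\calF g(\xi)=\widehat g(\xi)=\int g(x)e^{-i\xi\cdot x}\dd x$, and the dot product is extended bilinearly to $\bbC^d$.

\subsection{Level sets}

Let $\nu_f$ be the nonnegative measure $f''$ on $(0,\infty)$. It charges every neighborhood of $1$, and
$$
f(u)=f'_-(1)(u-1)+\int_{(0,1)}(c-u)_+\,\nu_f(\mathrm{d}c)+\int_{[1,\infty)}(u-c)_+\,\nu_f(\mathrm{d}c).
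$$
Tonelli's theorem yields the well-known representation (see~\cite{LieseVajda})
\begin{equation}\label{eq:rep}
I_f(p:p_t)=\int\bigl(M_c(0)-M_c(t)\bigr)\,\nu_f(\mathrm{d}c),\qquad
M_c(t):=\int\min(p_t,cp)\dd x=\int_0^\infty v_{s,c}(t)\dd s,
\end{equation}
where $v_{s,c}(t):=\bigl|(\{p>s\}+t)\cap\{p>s/c\}\bigr|$.

\begin{lemma}\label{lem:mono}
Suppose that every $v_{s,c}(t)$ is a nonincreasing function of $\|t\|$.
Then P0 holds and every $h_f$ is nondecreasing.
If moreover $M_1(t_1)>M_1(t_2)$ and $I_f(p:p_{t_1})<\infty$, then $I_f(p:p_{t_1})<I_f(p:p_{t_2})$.
\end{lemma}

\begin{proof}
The first assertion follows from Eq.~\eqref{eq:rep}.
For the second, $c\mapsto M_c(t_1)-M_c(t_2)$ is nonnegative and Lipschitz. It is positive at $1$, hence on a neighborhood of $1$, and $\nu_f$ charges this neighborhood.
\end{proof}

Let $B_a$ be the ball of radius $a$ centered at the origin, let $\kappa_{d-1}$ be the volume of the unit ball of $\bbR^{d-1}$, and set
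$$
\Lambda(a,b,w):=\frac{a^2+b^2}{2}-\frac w4-\frac{(a^2-b^2)^2}{4w},\qquad w>0.
$$
This function is concave in $w$, is at most $\min(a,b)^2$, and is positive exactly for $(a-b)^2<w<(a+b)^2$. We have
\begin{equation}\label{eq:lens}
|B_a\cap B_b|-|(B_a+t)\cap B_b|=\int_0^{\|t\|^2}\frac{\kappa_{d-1}}{2\sqrt w}\,\Lambda(a,b,w)_+^{(d-1)/2}\dd w,
\end{equation}
where $\kappa_0=1$ and $\Lambda_+^0=\one_{\{\Lambda>0\}}$ when $d=1$.
Indeed, a line parallel to $t$ at distance $y<\min(a,b)$ from the origin cuts the balls in concentric segments of half-lengths $a'=\sqrt{a^2-y^2}$ and $b'=\sqrt{b^2-y^2}$.
As a function of the shift $r$, their overlap has derivative $-1$ where $\Lambda(a',b',r^2)=\Lambda(a,b,r^2)-y^2$ is positive, and derivative $0$ a.e.\ elsewhere.
Integrating over the lines gives Eq.~\eqref{eq:lens}.

\subsection{The $\alpha$-divergences and the Fourier transform}

For $0<\Re z<1$, with $0^z:=0$, let
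$$
C_z(t):=\int p(x)^{1-z}\,p_t(x)^z\dd x.
$$
The integrand is dominated by $p+p_t$, so $C_z(t)$ is holomorphic in $z$.
For $-1<\alpha<1$ and $z=\frac{1+\alpha}2$, the $\alpha$-divergence is $D_\alpha(p:p_t)=\frac{4}{1-\alpha^2}(1-C_z(t))$, with generator $\frac4{1-\alpha^2}(1-u^z)$.
The case $\alpha=0$ is a multiple of the squared Hellinger divergence.
On the line $\Re z=\frac12$, Plancherel's formula gives
\begin{equation}\label{eq:planch}
C_{\frac12+i\tau}(t)=\frac1{(2\pi)^d}\int|\widehat{\psi}_\tau(\xi)|^2e^{-i\xi\cdot t}\dd\xi,\qquad \psi_\tau:=p^{\frac12+i\tau}\in L^2,\quad\tau\in\bbR.
\end{equation}

\section{The $f$-divergences in spherical location families}\label{sec:direct}

Let $p(x)=\widetilde p(\|x\|^2)$ with $\widetilde p$ nonincreasing.
Denote by $\rho(s)$ the radius of the ball $\{p>s\}$, taken to be $0$ if this set is empty, and by $\rho_0=\rho(0+)\in(0,\infty]$ the radius of the support.

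\begin{theorem}[Spherical densities]\label{thm:direct}
For such a density $p$, property P0 holds, and for every generator $f$,
\begin{equation}\label{eq:hf}
h_f(u)=\int_0^u\frac{\kappa_{d-1}}{2\sqrt w}\,k_f(w)\dd w,\qquad
k_f(w):=\iint\Lambda\bigl(\rho(s),\rho(s/c),w\bigr)_+^{(d-1)/2}\dd s\,\nu_f(\mathrm{d}c).
\end{equation}
The function $h_f$ is strictly increasing on $\{u\leq4\rho_0^2:h_f(u)<\infty\}$ and constant beyond $4\rho_0^2$. In particular, P1 holds if $p$ is positive.

Suppose that $p$ is positive and bounded. If $d=1$, suppose also that $p$ is continuous and that $f$ is $C^1$.
Then $h_f$ is $C^1$ with $h_f'>0$ on every interval $(0,u^*)$ on which it is finite.
\end{theorem}

\begin{proof}
\step{1} Eqs.~\eqref{eq:rep} and~\eqref{eq:lens} give Eq.~\eqref{eq:hf}, and $k_f$ vanishes beyond $4\rho_0^2$.
Since $\Lambda(a,a,w)=a^2-w/4$, the function $M_1(t)$ is strictly decreasing in $\|t\|$ for $\|t\|\leq2\rho_0$.
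Lemma~\ref{lem:mono} gives the strict monotonicity.

\step{2} We show that $k_f$ is continuous on $(0,u^*)$, by dominated convergence.
Let $J=[u_1,u_2]$ and $0<\delta\leq1$ be such that $J'=[u_1-\delta,u_2+\delta]\subset(0,u^*)$.
Write $a=\rho(s)$, $b=\rho(s/c)$ and $\Lambda(w)=\Lambda(a,b,w)$, and consider $u\in J$ with $\Lambda(u)>0$.

If $\min(a,b)\geq1$, the interval $\{\Lambda>0\}$ has length $4ab\geq4$.
By concavity, $\Lambda\geq\Lambda(u)/2$ on $[u-\delta,u]$ or on $[u,u+\delta]$. Thus
$$
\Lambda(u)_+^{(d-1)/2}\leq\frac{2^{(d-1)/2}}{\delta}\int_{J'}\Lambda(w)_+^{(d-1)/2}\dd w.
$$
The right-hand side does not depend on $u$, and it is integrable in $(s,c)$ because $h_f(u_2+\delta)<\infty$.

If $\min(a,b)<1$, then $\Lambda\leq1$ and $0<a,b<1+\sqrt{u_2}$.
Hence $s$ and $s/c$ lie between $\widetilde p((1+\sqrt{u_2})^2)>0$ and $\sup p$.
So $(s,c)$ lies in a fixed compact subset of $(0,\infty)^2$, which has finite measure.

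For $d\geq2$ the integrand is continuous in $w$, and we are done.
For $d=1$ it is continuous at $u$ unless $a,b>0$ and $u=(a\pm b)^2$.
As $p$ is continuous, $\rho$ is injective on $\{\rho>0\}$, so for each $s$ this excludes finitely many $c$.
They form a null set because $\nu_f$ has no atom.

\step{3} At $c=1$, the inner integral in $k_f(u)$ is positive because $\rho_0=\infty$.
Since $\rho$ is continuous outside a countable set, Fatou's lemma shows that it stays positive for $c$ near $1$. Hence $k_f(u)>0$.
\end{proof}

Theorem~\ref{thm:direct} contains~\cite[Theorem~1]{NO22}, whose proof establishes differentiability on $(0,\infty)$.
It also applies to generators which are excluded there.
For instance, the total variation distance has $f(u)=\frac12|u-1|$ and $\nu_f=\delta_1$, and Eq.~\eqref{eq:hf} returns the familiar formula $h_f(u)=\Pr(|X_1|\leq\sqrt u/2)$ for $X\sim p$.

\section{The $f$-divergences characterize spherical location families}\label{sec:converse}

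From now on $d\geq2$. We write $V:=-\log p$.

\begin{assumption}\label{ass}
The density $p$ satisfies \emph{at least one} of the following conditions.
\begin{enumerate}
\item[(i)] $\int e^{c\|x\|^\beta}p(x)\dd x<\infty$ for some $c>0$ and $\beta>1$.
\item[(ii)] $V$ is locally bounded. Outside some ball it is $C^\infty$, with $|\partial^mV(x)|\leq C_m\|x\|^{-|m|}$ for every multi-index $m\neq0$.
\item[(iii)] $V$ is locally bounded. For some $R_0,\varepsilon>0$, its restriction to $\{\|x\|>R_0\}$ extends holomorphically to $\{x+iy:\|x\|>R_0,\ \|y\|<2\varepsilon\|x\|\}$, with $V(w)=o(\|w\|)$ as $w\to\infty$ in this set.
\item[(iv)] $p$ is log-concave.
\item[(v)] $p$ has a center of symmetry and $\int\|x\|\,p(x)\dd x<\infty$.
\end{enumerate}
\end{assumption}

Condition (i) describes light tails, (ii) power-law tails, and (iii) allows stretched exponential tails.
Examples are given in Section~\ref{sec:examples}.

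\begin{theorem}[Characterization of spherical densities]\label{thm:converse}
Let $d\geq2$. Under Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item[(a)] $p$ satisfies P0;
\item[(b)] $D_\alpha(p:p_t)$ depends only on $\|t\|$, for a set of $\alpha$ with an accumulation point in $(-1,1)$;
\item[(c)] $p$ is spherical.
\end{enumerate}
If $p$ is also positive and unimodal, in the sense that the sets $\{p>s\}$ are convex, then these conditions are equivalent to P1.
\end{theorem}

\subsection{Two lemmas on entire functions}

The hypothesis $d\geq2$ enters through the connectedness of spheres.

\begin{lemma}\label{lem:zeros}
Let $S$ be a sphere in $\bbR^d$, and let $F:\bbC\times S\to\bbC$ be continuous, and entire in its first variable.
Suppose that all the functions $F(\cdot,\sigma)$ divide a single entire function $\Phi\not\equiv0$.
Then they have the same zeros, with the same multiplicities.
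\end{lemma}

\begin{proof}
Surround a zero $z_0$ of $\Phi$ by a circle which neither meets nor encloses another zero of $\Phi$.
The order of $F(\cdot,\sigma)$ at $z_0$ is its winding number along this circle.
This is a continuous integer-valued function on the connected set $S$.
\end{proof}

The next lemma is a finite-order version of Lawton's theorem~\cite{Lawton}.

\begin{lemma}\label{lem:phase}
Let $g:\bbR^d\to\bbC$ satisfy $\int|g|e^{c\|x\|^\beta}\dd x<\infty$ with $c>0$ and $\beta>1$. Suppose that $\int g\neq0$ and that $|\widehat g|$ is radial.
Then for all unit vectors $\sigma,\sigma'$ there is a real polynomial $\theta_{\sigma,\sigma'}$ of degree at most $\beta/(\beta-1)$, vanishing at $0$, such that
\begin{equation}\label{eq:phase}
\widehat g(\lambda\sigma)=e^{i\theta_{\sigma,\sigma'}(\lambda)}\,\widehat g(\lambda\sigma'),\qquad\lambda\in\bbC.
\end{equation}
Moreover:
\begin{enumerate}
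\item[(1)] if $g\geq0$ and all these polynomials have degree at most $2$, then $g$ is spherical;
\item[(2)] if one of them has degree at least $3$, then $g$ agrees a.e.\ with an entire function $\Psi$ on $\bbC^d$ such that $|\Psi(w)|\leq Ce^{C\|w\|^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F_\sigma(\lambda):=\widehat g(\lambda\sigma)$ is entire, of order at most $\beta/(\beta-1)$, and bounded on horizontal strips.
The entire function $F_\sigma(\lambda)\overline{F_\sigma(\bar\lambda)}$ is independent of $\sigma$ on $\bbR$, hence on $\bbC$.
By Lemma~\ref{lem:zeros} and Hadamard's factorization theorem, $F_\sigma/F_{\sigma'}$ is the exponential of a polynomial of degree at most $\beta/(\beta-1)$.
This ratio equals $1$ at $0$ and has modulus $1$ on $\bbR$, which gives Eq.~\eqref{eq:phase}.

(1) Since $g$ is real, the polynomials are odd, hence linear.
Translate $g$ so that its barycenter is the origin. This changes only the linear terms, and it makes $F_\sigma'(0)=0$ for all $\sigma$.
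Then all the polynomials vanish, so $\widehat g$ and $g$ are radial.

(2) Exchanging $\sigma$ and $\sigma'$ if necessary, assume that the leading coefficient of $\theta_{\sigma,\sigma'}$ is positive.
There is $c_1>0$ such that, for large real $\lambda$, we have $\Im\theta_{\sigma,\sigma'}\geq c_1\lambda^2$ on the disc of radius $1$ centered at $\lambda+2i$.
By Eq.~\eqref{eq:phase}, $|F_\sigma|\leq Ce^{-c_1\lambda^2}$ on this disc, while $|F_\sigma|\leq C$ on the concentric disc of radius $4$.
The three-circles theorem with radii $1,2,4$ gives $|F_\sigma(\lambda)|\leq Ce^{-c_1\lambda^2/2}$.
Since $|\widehat g|$ is radial and bounded, $|\widehat g(\xi)|\leq C'e^{-c_1\|\xi\|^2/2}$ on all of $\bbR^d$.
Fourier inversion gives $\Psi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

An orthogonal change of variable shows that (c) implies (a), and (a) clearly implies (b).
A spherical unimodal density is a translate of a radial nonincreasing one, so the last sentence of the theorem follows from the equivalence and Theorem~\ref{thm:direct}.

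Assume (b). By the identity theorem, $C_z(t)$ depends only on $\|t\|$ throughout the strip $0<\Re z<1$. By Eq.~\eqref{eq:planch},
\begin{equation}\label{eq:radial}
|\widehat\psi_\tau|\ \text{ is radial for every }\tau\in\bbR.
\end{equation}
We deduce (c) under each condition of Assumption~\ref{ass}.

\step{1} \emph{Condition (i).}
By the Cauchy--Schwarz inequality, $|\psi_\tau|=\sqrt p$ is integrable against $e^{c\|x\|^\beta/4}$.
The moments of $\psi_\tau$ are continuous in $\tau$, and $\int\psi_0>0$. So Lemma~\ref{lem:phase} applies to $\psi_\tau$ for small $\tau$.
Denote its polynomials by $\theta^\tau_{\sigma,\sigma'}$.
Their coefficients are the Taylor coefficients at $0$ of $-i\log(\widehat\psi_\tau(\lambda\sigma)/\widehat\psi_\tau(\lambda\sigma'))$, and are therefore continuous in $\tau$.

Suppose that $p$ is not spherical. By Lemma~\ref{lem:phase}(1), some $\theta^0_{\sigma,\sigma'}$ has degree at least $3$.
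The same is then true of $\theta^\tau_{\sigma,\sigma'}$ for some small $\tau\neq0$.
By Lemma~\ref{lem:phase}(2), $\psi_0$ and $\psi_\tau$ agree a.e.\ with entire functions $\Psi_0$ and $\Psi_\tau$.
On a real ball where $\Psi_0>0$ we have $\Psi_\tau=\Psi_0^{1+2i\tau}$. Hence
$$
\Psi_0\,\nabla\Psi_\tau=(1+2i\tau)\,\Psi_\tau\,\nabla\Psi_0
$$
on this ball, and thus on $\bbC^d$.
Restrict both functions to a complex line through the center of the ball; neither restriction vanishes identically.
Comparing the residues of their logarithmic derivatives, we see that their orders of vanishing $k_0,k_\tau$ at any point satisfy $k_\tau=(1+2i\tau)k_0$.
This forces $k_0=0$.

So $\Psi_0$ has no zero in $\bbC^d$, and $\Psi_0=e^Q$ with $Q$ entire and $\Re Q(w)\leq C(1+\|w\|^2)$.
By the Borel--Carath\'eodory inequality, $Q$ is a polynomial of degree at most $2$.
Being positive and integrable, $\psi_0$ is a Gaussian function.
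Then $\widehat\psi_0$ is the exponential of a quadratic polynomial, which contradicts $\deg\theta^0_{\sigma,\sigma'}\geq3$.

\step{2} \emph{Conditions (ii) and (iii): continuation in the exponent.}
In both cases $\nabla V$ is bounded outside a ball (by Cauchy's estimates under (iii)).
As $p$ is integrable, $V(x)\to\infty$ when $x\to\infty$.
Adding a constant to $V$ does not affect~\eqref{eq:radial}, so in Steps 2 and 3 we assume that $\operatorname{ess\,inf}V=0$.

We claim that there is a continuous function $A(z,\xi)$ on $\bbC\times(\bbR^d\setminus\{0\})$, \emph{entire} in $z$, such that $A(z,\cdot)$ is the $L^2$ Fourier transform of $e^{-zV}$ whenever $\Re z\geq\frac12$.

Under (ii), $V(x)=O(\log\|x\|)$. So for $z$ in a bounded set and $x$ large, $|\partial^me^{-zV}|\leq C_m\|x\|^{C-|m|}$, with $C$ independent of $m$.
Let $\chi$ be smooth, compactly supported, and equal to $1$ on a large ball. Put
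$$
A(z,\xi):=\calF\bigl[\chi e^{-zV}\bigr](\xi)+\|\xi\|^{-2k}\,\calF\bigl[(-\nabla^2)^k\bigl((1-\chi)e^{-zV}\bigr)\bigr](\xi),
$$
where $\nabla^2$ is the Laplacian.
For $k$ large, both integrals converge absolutely and uniformly on the bounded set of $z$, and the result does not depend on $k$. This proves the claim.

Under (iii), we may assume $\varepsilon<1$.
Choose a smooth function $r$ with $0\leq r(x)\leq\varepsilon\|x\|$, which vanishes for $\|x\|\leq R_0+1$ and equals $\varepsilon\|x\|$ for large $x$.
With $\sigma=\xi/\|\xi\|$ and $w=x-ir(x)\sigma$, put
$$
A(z,\xi):=\int e^{-zV(w)-i\xi\cdot w}\,\bigl(1-i\,\sigma\cdot\nabla r(x)\bigr)\dd x.
$$
Since $|e^{-i\xi\cdot w}|=e^{-\|\xi\|r(x)}$ and $V(w)=o(\|x\|)$, the integral converges locally uniformly in $(z,\xi)$.
Insert the factor $e^{-\delta\,w\cdot w}$, $\delta>0$, whose modulus is at most $e^{-\delta(1-\varepsilon^2)\|x\|^2}$.
By Cauchy's theorem on each line parallel to $\sigma$, the integral becomes $\calF[e^{-zV-\delta\|x\|^2}](\xi)$.
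As $\delta\to0$, it tends pointwise to $A(z,\xi)$, and it tends in $L^2$ to $\calF[e^{-zV}]$ if $\Re z\geq\frac12$. The claim follows.

\step{3} \emph{Conditions (ii) and (iii): recovery of the level sets.}
Let $\ell_y:=\one_{\{V<y\}}$. It vanishes a.e.\ for $y\leq0$, and for $y>0$ it is the indicator of a bounded set of positive measure. We have
$$
e^{-zV}=z\int_0^\infty e^{-zy}\ell_y\dd y,\qquad\int_0^\infty e^{-y}\|\ell_y\|_2^2\dd y=\int e^{-V}\dd x<\infty,
$$
and the first integral converges in $L^2$ for $\Re z>\frac12$.
By the theorems of Plancherel and Fubini, for a.e.\ $\xi$ the function $y\mapsto e^{-y/2}\widehat\ell_y(\xi)$ is square integrable and
\begin{equation}\label{eq:laplace}
\frac{A(z,\xi)}z=\int_0^\infty e^{-zy}\,\widehat\ell_y(\xi)\dd y,\qquad\Re z>\tfrac12
\end{equation}
(first for rational $z$, then by analyticity).
For $y>0$, $\widehat\ell_y$ is real analytic and not identically zero.
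So for a.e.\ $\xi$ we also have $\widehat\ell_y(\xi)\neq0$ for a.e.\ $y>0$.
Call $\xi\neq0$ \emph{good} if it has all these properties.
By the Paley--Wiener theorem, $A(z,\xi)/z$ is then a nonzero element of the Hardy space $H^2(\Re z>\frac12)$.

Let $\xi$ and $\xi'$ be good points on a sphere $S$ centered at the origin.
For $\xi''\in S$, the entire function $A(z,\xi'')\overline{A(1-\bar z,\xi'')}$ equals $|A(z,\xi'')|^2$ on the line $\Re z=\frac12$.
By~\eqref{eq:radial} and continuity, it does not depend on $\xi''$. It is not identically zero, because $\xi$ is good.
By Lemma~\ref{lem:zeros}, $A(\cdot,\xi)$ and $A(\cdot,\xi')$ have the same zeros.

We now use the canonical factorization in $H^2$~\cite[Chapter~II]{Garnett}.
A nonzero function of $H^2(\Re z>\frac12)$ which is holomorphic across the boundary line is the product of a constant, an exponential $e^{-bz}$ with $b\geq0$, the Blaschke product of its zeros, and the outer function determined by its boundary modulus.
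Therefore
$$
A(z,\xi')=\gamma\,e^{-bz}A(z,\xi)\qquad\text{for some }\gamma\neq0\text{ and }b\in\bbR.
$$
By Eq.~\eqref{eq:laplace}, $\widehat\ell_y(\xi')=\gamma\,\widehat\ell_{y-b}(\xi)$ for a.e.\ $y\in\bbR$.
Up to null sets, the two sides are nonzero exactly for $y>0$ and for $y>b$ respectively, so $b=0$.
The equality of the boundary moduli then gives $|\gamma|=1$. By left continuity in $y$,
\begin{equation}\label{eq:common}
\widehat\ell_y(\xi')=\gamma(\xi,\xi')\,\widehat\ell_y(\xi)\quad\text{for all }y,\qquad|\gamma(\xi,\xi')|=1.
\end{equation}
Given an orthogonal matrix $R$, this applies to $\xi'=R\xi$ for a.e.\ $\xi$.
In particular $|\widehat\ell_1|$ is radial.
Since $\ell_1$ has compact support, Lemma~\ref{lem:phase}(1) with $\beta=2$ shows that it is spherical.
Translations preserve the form of~\eqref{eq:common}, so we may assume that $\ell_1$ is radial.
Taking $y=1$ in~\eqref{eq:common} then gives $\gamma(\xi,R\xi)=1$ for a.e.\ $\xi$.
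Hence every $\ell_y$ is invariant under every $R$, and $p$ is radial.

\step{4} \emph{Condition (iv).}
Let $K$ be the interior of the convex set $\{p>0\}$. If $K$ is bounded, Step 1 applies.
Otherwise there is a unit vector $\sigma$ such that $K\subset K-r\sigma$ for all $r\geq0$.
The quantity $\lim_{z\downarrow0}C_z(t)=\int_{K+t}p$ depends only on $\|t\|$, and it equals $1$ at $t=-r\sigma$.
Thus $|K\setminus(K+t)|=0$ for every $t$, and $K=\bbR^d$.

So $V$ is finite and convex. For $X\sim p$ we have $C_z(t)=E[e^{z(V(X)-V(X-t))}]$.
Letting $\Re z\downarrow0$, we see that the characteristic function of $V(X)-V(X-t)$, hence its law, depends only on $\|t\|$.
Take $t=r\sigma$, divide by $r$, and let $r\to0$: the law of $\sigma\cdot\nabla V(X)$ is the same for all unit vectors $\sigma$.
Consequently the law of $\nabla V(X)$, which is called the \emph{moment measure} of $V$, is orthogonally invariant.

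By~\cite[Proposition~1 and Theorem~2]{CEK}, two finite convex functions $V_1,V_2$ with $\int e^{-V_1}=\int e^{-V_2}=1$ and with the same moment measure are translates of each other.
Hence $V\circ R$ is a translate of $V$ for every orthogonal $R$.
Once $p$ is centered at its mean, all these translations are zero, and $p$ is radial.

\step{5} \emph{Condition (v).}
We may assume that $p$ is even. Then $\widehat\psi_0$ is real, and it belongs to the Sobolev space $W^{1/2,2}(\bbR^d)$ because $\int\|x\|\,\psi_0^2\dd x<\infty$.
By the Fubini property of Sobolev spaces in local polar coordinates, its restriction to a.e.\ sphere centered at the origin is in $W^{1/2,2}$.
By~\eqref{eq:radial}, this restriction takes at most two values, which are opposite.
A two-valued $W^{1/2,2}$ function on a connected open set is constant~\cite{Brezis}.
Applying this in charts of the sphere, we find that $\widehat\psi_0$ is radial, and so is $p$.\qed

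\subsection{Examples and consequences}\label{sec:examples}

Assumption~\ref{ass} holds for the following densities.
\begin{itemize}
\item Compactly supported densities, skew-normal densities and finite mixtures of normal densities satisfy (i).
\item Finite mixtures of multivariate Student or Cauchy densities, with arbitrary centers, scale matrices and degrees of freedom, satisfy (ii).
Indeed, each component $q$ obeys $|\partial^mq|\leq C_m\|x\|^{-|m|}q$. These bounds pass to the mixture, and they imply the required bounds on its logarithm.
\item Densities proportional to $\exp(-P^b)$ satisfy (iii), when $P$ is a positive polynomial whose leading form is positive outside the origin and $0<b\deg P<1$.
\item Products of logistic, Laplace, Gumbel or exponential densities satisfy (iv).
\end{itemize}

\begin{remark}
Under (v), or under (i) with $\beta>\frac32$, the Hellinger divergence alone forces spherical symmetry.
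Step 5 uses only $\psi_0$, and for $\beta>\frac32$ the polynomials of Lemma~\ref{lem:phase} have degree less than $3$.
On the other hand, Theorem~\ref{thm:converse} fails for $d=1$: covariograms are even, so every uniform density on the line satisfies P0.
\end{remark}

When the Fisher information is finite, no other norm can play the role of the Mahalanobis distance.

\begin{corollary}
Let $d\geq 2$, let $p$ satisfy Assumption~\ref{ass}, and suppose that $\sqrt p\in W^{1,2}(\bbR^d)$.
If all the divergences $I_f(p:p_t)$ are functions of a single norm $\mathcal N(t)$, then $\mathcal N^2$ is a quadratic form and $p(x)$ is a.e.\ a function of $\mathcal N(x-x_0)$ for some $x_0$.
\end{corollary}

\begin{proof}
The positive-definite quadratic form $\|t\cdot\nabla\sqrt p\|_2^2=\lim_{r\to0}r^{-2}\|\sqrt{p_{rt}}-\sqrt p\|_2^2$ is constant on $\{\mathcal N=1\}$, so it is proportional to $\mathcal N(t)^2$.
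A linear change of variable makes $\mathcal N$ Euclidean and preserves Assumption~\ref{ass}. Theorem~\ref{thm:converse} then applies.
\end{proof}

\section{A non-spherical location family with property P1}\label{sec:example}

\begin{theorem}[Failure of the converse]\label{thm:example}
Let $d\geq2$ and $N\geq1$.
There is a bounded, everywhere positive density $p$ on $\bbR^d$, with $\int e^{\|x\|}p(x)\dd x<\infty$, which satisfies P1 and has no center of symmetry.
Moreover $h_f$ is finite on $[0,\infty)$ whenever $|f(u)|\leq C(u^N+u^{-N})$.
\end{theorem}

Such a density is not elliptical for any scale matrix.
With $N=2$, its total variation, Hellinger, Kullback--Leibler, Jeffreys, Jensen--Shannon and $\chi^2$ divergences are all finite and strictly increasing in the Mahalanobis distance.

We start from a radial partition of unity. We add narrow Gaussians to its partial sums, and we spread these Gaussians over prescribed cubes by changing a Fourier phase, which has no effect on correlations.
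In the limit the partition of unity becomes a partition into sets.
Indicator functions with spectral constraints were built by Kargaev~\cite{Kargaev} and, through successive high-frequency corrections, by Nazarov and Olevskii~\cite{NazarovOlevskii}.
Spreading by a curved phase is the device behind flat polynomials~\cite{Kahane}, and our limiting argument is the Baire category scheme of convex integration, in the form used in~\cite{DLS}.

\subsection{Phases and admissible sequences}

Let $T:=\{\zeta\in\bbC^d:\|\Im\zeta\|<3\}$.
Suppose that $m$ is holomorphic on $T$ and that $|m(\zeta)|\leq b(\Re\zeta)$, where $b$ is integrable and tends to $0$ at infinity.
Moving the contour to $\bbR^d+2ix/\|x\|$ gives
\begin{equation}\label{eq:shift}
|\calF^{-1}m(x)|\leq\|b\|_1\,e^{-2\|x\|}.
\end{equation}

A \emph{phase} is an odd holomorphic function $\theta$ on $T$, real on $\bbR^d$, with $L(\theta):=\sup_T\|\nabla\theta\|<\infty$.
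It satisfies $|\theta(\zeta)|\leq L(\theta)\|\zeta\|$ and $|\Im\theta|\leq3L(\theta)$.
The operator $U_\theta g:=\calF^{-1}(e^{i\theta}\widehat g)$ is unitary on $L^2$, preserves real functions, and commutes with translations.

For $n\geq1$ let $\omega_n(x):=e^{-|\,\|x\|-n|}$.
We have $\omega_n(x-y)\leq e^{\|y\|}\omega_n(x)$ and $\int\omega_n^{1/2}\leq Cn^d$, and $\sum_n\omega_n$ is bounded.
A sequence $(F_n)_{n\geq1}$ of smooth real functions is \emph{regular} if $\sum_nF_n=1$ and $|\partial^mF_n|\leq C_m\omega_n$ for all $n$ and all multi-indices $m$.

\begin{lemma}\label{lem:stable}
Let $(F_n)$ be regular, and let $\theta,\theta'$ be phases with $L(\theta),L(\theta')\leq L$. Then $\sum_nU_\theta F_n=1$.
If $|\theta'-\theta|\leq\varepsilon(1+\|\zeta\|)^3$ on $T$, then $|U_{\theta'}F_n-U_\theta F_n|\leq C\varepsilon\,\omega_n$ for all $n$, where $C$ depends only on $L$ and on the sequence $(F_n)$.
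\end{lemma}

\begin{proof}
The operator $P=(1-\nabla^2/16)^{d+2}$ has symbol $P(\zeta)=(1+\zeta\cdot\zeta/16)^{d+2}$, and $|P(\zeta)|\geq c(1+\|\zeta\|)^{2d+4}$ on $T$.
Write $U_\theta F_n=K_\theta*PF_n$ with $K_\theta=\calF^{-1}(e^{i\theta}/P)$.
By~\eqref{eq:shift}, $|K_\theta|\leq Ce^{-2\|x\|}$ and $|K_{\theta'}-K_\theta|\leq C\varepsilon e^{-2\|x\|}$.
Both assertions follow, since $|PF_n|\leq C\omega_n$, $\sum_nPF_n=1$ and $\int K_\theta=1$.
\end{proof}

Define radial decreasing functions $G_n$ and Gaussians $g_\lambda$ by
$$
G_n(x):=\frac1{1+\exp(\sqrt{1+\|x\|^2}-n)}\quad(n\geq1),\qquad
\widehat g_\lambda(\xi):=\lambda^{-d/2}e^{-\xi\cdot\xi/\lambda^2}\quad(\lambda>0),
$$
and let $G_0:=0$. The norm $\|g_\lambda\|_2$ does not depend on $\lambda$.
The derivative of $-1/(1+e^y)$ is comparable to $e^{-|y|}$, and the higher derivatives are $O(e^{-|y|})$.
It follows that $F_n^0:=G_n-G_{n-1}$ is a regular sequence, with $F_n^0\geq c\,\omega_n$ for some $c>0$.
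Fix $M>\sup_nn^{-d}\int F_n^0\omega_n^{-1/2}$.

A sequence of functions $\bq=(q_n)_{n\geq1}$ is \emph{admissible} if:
\begin{enumerate}
\item[A1.] $q_1+\dots+q_n=U_\theta(G_n+H_n)$ for all $n$, where $\theta$ is a single phase, each $H_n$ is a finite nonnegative combination of Gaussians $g_\lambda$, and $H_n=0$ for large $n$;
\item[A2.] $\inf_{n,x}q_n(x)/\omega_n(x)>0$;
\item[A3.] $\sup_nn^{-d}\int q_n\,\omega_n^{-1/2}<M$.
\end{enumerate}
With $H_0:=0$ we have $q_n=U_\theta(F_n^0+H_n-H_{n-1})$, and the sequence in parentheses is regular.
By Lemma~\ref{lem:stable} and A2, the $q_n$ are positive continuous functions with sum $1$.
We give sequences the product of the weak topologies of $L^2$.

\subsection{Adding oscillations}

\begin{lemma}\label{lem:chirp}
There is a constant $C_d$ with the following property.
For every closed cube $Q$ with sides parallel to the axes, there are phases $\phi_\lambda$, defined for large $\lambda$, such that $\sup_\lambda L(\phi_\lambda)<\infty$ and $W_\lambda:=U_{\phi_\lambda}g_\lambda$ satisfies
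$$
|W_\lambda|\leq C_d|Q|^{-1/2}\ \text{ on }Q,\qquad|W_\lambda(x)|\leq C_Q\,\lambda^{-1/2}e^{-2\|x\|}\ \text{ outside }Q.
$$
\end{lemma}

\begin{proof}
Write $Q=x^0+[-2r,2r]^d$. For $\lambda\geq5$ and $\zeta\in\bbC$ with $|\Im\zeta|<3$, let
$$
\varphi_0(\zeta):=r\bigl(\sqrt{\lambda^2+\zeta^2}-\lambda\bigr),\qquad\varphi(\zeta):=\tanh(\zeta/4)\,\varphi_0(\zeta).
$$
Since $\Re(\lambda^2+\zeta^2)\geq\max\bigl(|\zeta|^2,\frac12(\lambda^2+(\Re\zeta)^2)\bigr)$, we have
$$
|\varphi_0|\leq\frac{r|\zeta|^2}\lambda,\qquad|\varphi_0'|\leq r\min\Bigl(1,\frac{2|\zeta|}\lambda\Bigr),\qquad|\varphi_0''|\leq\frac{3r\lambda^2}{(\lambda^2+(\Re\zeta)^2)^{3/2}}.
$$
So on the half-strip $\pm\Re\zeta\geq0$, the function $\varphi\mp\varphi_0$ and its first two derivatives are $O(r\lambda^{-1}e^{-|\zeta|/4})$.
For large $\lambda$ it follows that $|\varphi'|\leq3r/2$, and that $\int|\varphi''|\leq Cr$ along each horizontal line.

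Take $\phi_\lambda(\zeta):=-x^0\cdot\zeta+\sum_j\varphi(\zeta_j)$. These are phases with bounded $L(\phi_\lambda)$, and $W_\lambda(x)=\prod_jw(x_j-x^0_j)$, where
$$
w(y):=\frac1{2\pi\sqrt\lambda}\int_\bbR e^{-\xi^2/\lambda^2}e^{i(y\xi+\varphi(\xi))}\dd\xi
=\frac1{\pi\sqrt\lambda}\Re\int_0^\infty e^{-\xi^2/\lambda^2}e^{i(y\xi+\varphi_0(\xi))}\dd\xi+O(r\lambda^{-3/2}).
$$
Van der Corput's lemma~\cite[Chapter~VIII]{Stein} bounds $|\int_Iae^{i\Phi}|$ by $C(\inf_I\Phi'')^{-1/2}\sup_Ia$, when $a$ is positive and monotone and $\Phi''>0$ on the interval $I$.
On $[k\lambda,(k+1)\lambda]$ we have $\varphi_0''\geq r\lambda^{-1}(k+2)^{-3}$. Hence, for large $\lambda$,
$$
|w(y)|\leq Cr^{-1/2}\sum_{k\geq0}(k+2)^{3/2}e^{-k^2}+O(r\lambda^{-3/2})\leq C_0\,r^{-1/2},
$$
where $C_0$ is an absolute constant. This gives the first bound, with $C_d=(2C_0)^d$.

For $|y|\geq2r$, move the contour in the definition of $w$ to the line $\Im\zeta=2\operatorname{sign}y$.
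On this line $|e^{i(y\zeta+\varphi)}|\leq e^{3r-2|y|}$ and $|y+\varphi'|\geq r/2$.
The total variation of $e^{-\zeta^2/\lambda^2}/(y+\varphi'(\zeta))$ along it is therefore bounded independently of $\lambda$ and $y$.
One integration by parts gives $|w(y)|\leq C_r\lambda^{-1/2}e^{-2|y|}$.
Thus every factor of $W_\lambda$ is $O(e^{-2|x_j|})$, and outside $Q$ at least one factor carries the additional $\lambda^{-1/2}$. This gives the second bound.
\end{proof}

\begin{lemma}\label{lem:perturb}
There is $c_d>0$ such that, for every admissible $\bq$ and all $k<l$, each neighborhood of $\bq$ contains an admissible $\bq'$ with
$$
\|q_k'\|_2^2\geq\|q_k\|_2^2+c_d\int\min(q_k,q_l)^2\dd x.
$$
\end{lemma}

\begin{proof}
\step{1} Fix a cube $Q$ and a number $0<\eta<\min_Q\min(q_k,q_l)$. Put $\delta:=\eta|Q|^{1/2}/(2C_d)$.
Let $\theta$ and $H_n$ be as in A1, and let $\phi_\lambda$ and $W_\lambda$ be as in Lemma~\ref{lem:chirp}.
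Define $\bq'$ by A1 from the data
$$
\theta':=\chi\theta+(1-\chi)\phi_\lambda,\qquad H_n':=H_n+\delta\,\one_{\{k\leq n<l\}}\,g_\lambda,\qquad\text{where }\chi(\zeta):=e^{-\zeta\cdot\zeta/\sqrt\lambda}.
$$
The functions $\chi$ and $\|\zeta\|\,\|\nabla\chi\|$ are bounded on $T$ uniformly in $\lambda$.
So $\theta'$ is a phase and $L(\theta')$ is bounded in $\lambda$. Moreover, on $T$,
$$
|\theta'-\theta|\leq C\lambda^{-1/2}\|\zeta\|^3,\qquad
\bigl|(e^{i\theta'}-e^{i\phi_\lambda})\,\widehat g_\lambda\bigr|\leq C\lambda^{-d/2}(1+\|\Re\zeta\|)\,e^{-\|\Re\zeta\|^2/\sqrt\lambda}.
$$
The last bound has integral $O(\lambda^{-d/2+(d+1)/4})$, which is $O(\lambda^{-1/4})$ because $d\geq2$.
Apply Lemma~\ref{lem:stable} to the first bound and~\eqref{eq:shift} to the second. Uniformly in $n$ and $x$, we get
\begin{equation}\label{eq:new}
q_n'=q_n+\delta\,(\one_{\{n=k\}}-\one_{\{n=l\}})\,W_\lambda+O(\lambda^{-1/4})\,\omega_n.
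\end{equation}

On $Q$ we have $|\delta W_\lambda|\leq\eta/2$, and outside $Q$ we have $W_\lambda=O(\lambda^{-1/2})\min(\omega_k,\omega_l)$.
So A2 holds for large $\lambda$.
Since $\|W_\lambda\|_2=\|g_1\|_2$ and $|\widehat W_\lambda|\leq\lambda^{-d/2}$, the functions $W_\lambda$ tend weakly to $0$.
Together with the bound outside $Q$, this gives $\int W_\lambda\,\omega_n^{-1/2}\to0$ for $n=k,l$. So A3 holds for large $\lambda$.

Thus $\bq'$ is admissible for large $\lambda$.
By Eq.~\eqref{eq:new}, as $\lambda\to\infty$, each $q_n'$ tends to $q_n$ weakly, and uniformly outside $Q$, and
$$
\|q_k'\|_2^2\longrightarrow\|q_k\|_2^2+4c_d\,\eta^2|Q|,\qquad c_d:=\frac{\|g_1\|_2^2}{16\,C_d^2}.
$$

\step{2} The function $\min(q_k,q_l)$ is continuous, positive and square integrable.
So there are finitely many disjoint closed cubes $Q_j$ and numbers $0<\eta_j<\min_{Q_j}\min(q_k,q_l)$ such that $\sum_j\eta_j^2|Q_j|\geq\frac12\int\min(q_k,q_l)^2$.
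Apply Step 1 to these cubes one after the other.
Each time, take $\lambda$ so large that the new sequence stays in the interior of the given neighborhood, that the strict inequalities on the remaining cubes persist, and that the squared norm of the $k$th term grows by at least $2c_d\eta_j^2|Q_j|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}

\step{1} \emph{A compact space.}
Let $\calX$ be the closure of the set of admissible sequences.
These sequences satisfy $\|q_n\|_2^2\leq\int q_n\leq Mn^d$, so $\calX$ is compact and metrizable.
Every $\bq\in\calX$ satisfies
\begin{equation}\label{eq:moment}
q_n\geq0,\qquad\int q_n\,\omega_n^{-1/2}\dd x\leq Mn^d.
\end{equation}
In particular $\int_{B_R}q_n\leq Mn^de^{(R-n)/2}$, which is summable in $n$.
So the identity $\sum_nq_n=1$ a.e.\ passes to weak limits and holds throughout $\calX$.

By~\eqref{eq:moment}, the moments $m_j=\int x_1^jq_1\dd x$ are continuous on $\calX$. Hence
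$$
\mathcal O:=\{\bq\in\calX:m_0^2m_3-3m_0m_1m_2+2m_1^3\neq0\}
$$
is open. It consists of the $\bq$ for which $m_0>0$ and the first marginal of $q_1/m_0$ has a nonzero third cumulant.
For such $\bq$, the function $q_1$ has no center of symmetry.

The set $\mathcal O$ is not empty.
By Lemma~\ref{lem:stable}, the data $\theta(\zeta)=\varepsilon\sin\zeta_1$ and $H_n=0$ define an admissible sequence for small $\varepsilon>0$.
For this sequence, $\log\widehat q_1=i\varepsilon\sin\xi_1+\log\widehat G_1$ near $0$, with $\widehat G_1$ even, so the third cumulant is not zero.

\step{2} \emph{A partition.}
Each function $\bq\mapsto\|q_n\|_2^2$ is lower semicontinuous on $\calX$, so its points of continuity form a dense $G_\delta$ set.
By Baire's theorem, there is $\bq\in\mathcal O$ at which all these functions are continuous.
Choose admissible sequences $\bq^j\to\bq$. The norms converge, so $q_n^j\to q_n$ strongly in $L^2$ for each $n$.

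Fix $k<l$. Lemma~\ref{lem:perturb} provides admissible sequences $\widetilde\bq^j$, within distance $1/j$ of $\bq^j$, such that
$$
\|\widetilde q_k^{\,j}\|_2^2\geq\|q_k^j\|_2^2+c_d\int\min(q_k^j,q_l^j)^2\dd x.
$$
Both squared norms tend to $\|q_k\|_2^2$, by continuity at $\bq$. Hence $\min(q_k,q_l)=0$ a.e.
Since $\sum_nq_n=1$, there is a measurable partition $(E_n)$ of $\bbR^d$ such that $q_n=\one_{E_n}$ a.e.

\step{3} \emph{Its correlations.}
Let $L_n:=E_1\cup\dots\cup E_n$.
The operators $U_\theta$ are unitary and commute with translations. So A1 and strong convergence give
$$
|(L_n+t)\cap L_m|=\lim_{j\to\infty}\bigl((G_n+H_n^j)*(G_m+H_m^j)\bigr)(t).
$$
By decomposition into level sets and Eq.~\eqref{eq:lens}, the convolution of two nonnegative radial nonincreasing functions is radial and nonincreasing.
The convolution $G_n*G_m$ is even strictly decreasing in $\|t\|$, because the radii of the level sets of each factor range continuously over $(0,\infty)$.
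Thus $|(L_n+t)\cap L_m|$ is the sum of $G_n*G_m(t)$ and of a nonincreasing function of $\|t\|$. It is therefore a strictly decreasing function of $\|t\|$.

\step{4} \emph{The density.}
Let $a:=1/(8N)$ and
$$
p:=\frac1Z\sum_{n\geq1}e^{-an}\,\one_{E_n},
$$
where $Z$ is the normalizing constant.
Since $e^{a\|x\|/2}\leq e^{an/2}\omega_n^{-1/2}$, Eq.~\eqref{eq:moment} shows that $Z<\infty$ and that $\int e^{a\|x\|/2}p\dd x<\infty$.
The density $p$ is bounded and positive.
It attains its maximum exactly on $E_1$, so it has no center of symmetry.
Each set $\{p>s\}$ with $s>0$ is empty or is one of the $L_n$.
By Step 3 and Lemma~\ref{lem:mono}, $p$ satisfies P1.

By the triangle inequality, $e^{(|n-m|-\|t\|)/4}\leq\omega_n(x)^{-1/4}\,\omega_m(x-t)^{-1/4}$ for all $x$.
The Cauchy--Schwarz inequality and Eq.~\eqref{eq:moment} then give
$$
|E_n\cap(E_m+t)|\leq M(nm)^{d/2}\,e^{(\|t\|-|n-m|)/4}.
$$
If $|f(u)|\leq C(u^N+u^{-N})$, it follows that
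$$
I_f(p:p_t)\leq C'e^{\|t\|/4}\sum_{n,m\geq1}(nm)^{d/2}\,e^{-an}\,e^{-|n-m|/8}<\infty.
$$
Finally, replace $p(x)$ by $(2/a)^dp(2x/a)$. This preserves all the properties above and gives $\int e^{\|x\|}p\dd x<\infty$.\qed

\begin{remark}
Theorem~\ref{thm:example} shows that Assumption~\ref{ass}(i) cannot be weakened to $\beta=1$, and that the center of symmetry cannot be omitted from (v).
The set $E_1$ has finite measure and a radial covariogram without being spherical, so Lawton's theorem does not extend to indicators of unbounded sets.
The density constructed here is not continuous. We leave open whether P0 implies spherical symmetry for all continuous densities, or for all unimodal densities, with no condition on the tails.
\end{remark}

\end{document}
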